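# CENTROID LEARNING ALGORITHMS FOR OPTIMAL WIRELESS NETWORKS WITH DEPENDENT FADING AND INEXACT POWER ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dual stochastic subgradient descent operates a wireless network within a fixed gap of optimal when fading is independent over time and a nonconvex power allocation is solved exactly in every slot. We give a multiplier update that needs neither condition. Given bounds on the constraint slacks and on an optimal multiplier, it changes its $d$ multipliers $O(d\log^2T)$ times in $T$ slots. Each period of constant multipliers has a defect, which measures how far the collected Lagrangian deviates from the dual function. For every channel sequence and power allocation method, the accumulated utility loss and constraint violation at time $T$ are at most 12 times the total defect plus $O(d\log T)$. With stationary ergodic fading, finite second moments and a power allocation method of vanishing average error, a restarted version is almost surely feasible and exactly optimal. When a common bound on the defects is known, the rate is optimal for large $T$ among deterministic rules that access the physical layer only through multipliers.

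## 1. INTRODUCTION

Lagrange multipliers turn the design of a wireless network into a sequence of unconstrained problems, one per fading state. Ribeiro [1, Theorem 1], [2] showed that stochastic subgradient updates with step size $\epsilon$ give almost surely feasible time averages. Their utility is within $\epsilon\hat S^2/2$ of optimal, where $\hat S^2$ bounds the subgradients' second moment. The theorem requires independent and identically distributed (i.i.d.) channels and a globally optimal power allocation in every slot. Heuristic allocations and operation without global channel knowledge are left open in [1].

Several extensions are known. Decreasing step sizes remove the gap for i.i.d. channels, and additive errors in each slot's maximization can be tolerated [3]. Arbitrary sample paths are treated in [4], against a benchmark that meets the constraints on every block of a fixed length. Dual mirror descent handles mixing, periodic and corrupted inputs [5], and general constraints are considered in [6]. The errors guaranteed by these analyses after $T$ slots are of order $T^{-1/2}$ at best. Faster rates are known under additional structure, such as a unique multiplier with local growth [7] or finitely many states [8].

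A further difficulty arises when the physical layer needs time to respond to new multipliers, because it searches [9], runs a Markov chain [10] or learns from feedback. Particular learning methods have been combined with constraints through analyses specific to them [11, 12]. The generic approach is to restart the method after each subgradient step, e.g., [13]. If the method loses $n^a$ in $n$ slots, the usual analysis gives an error of order $n^{a-1}+\sqrt{n/T}$. At best this is $T^{-1/3}$ for $a=0$ and $T^{-1/4}$ for $a=1/2$. We obtain $T^{-1}$ and $T^{-1/2}$ at a known horizon, up to factors in $\log T$ and the number of constraints.

Our update descends from the center of gravity method [14]. The closest technique is that of Paes Leme, Podimata and Schneider [15], who query the centroid of a log-concave density and use soft cuts. They bound the accumulated value of the function being minimized, here the dual function, with errors added query by query. This does not give primal feasibility. Cutting plane methods recover primal solutions by weighting past responses after the fact [16], whereas a network counts every slot equally. We also borrow re-solving for the remaining time [17], ending a period when an accumulated vector crosses a threshold [12], and the volume argument of [18].

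We first state the problem (Section 2) and then the algorithm and its main guarantee, Theorem 1 (Section 3). Given bounds on the slacks and on an optimal multiplier, we show that: (i) The multipliers change $O(d\log^2T)$ times. (ii) On every sample path, the final error of the constrained problem is within a constant factor of the defects incurred between changes, plus a logarithmic term. Exact almost sure optimality for stationary ergodic fading with finite second moments follows (Section 4). Examples and lower bounds come next (Section 5). Proofs are in the appendices.

## 2. OPTIMAL WIRELESS NETWORKS

In the model of [1], terminal $i$ admits rate $a_i^\kappa$ for flow $\kappa$ and routes $r_{ij}^\kappa$ to neighbor $j$ over a link of capacity $c_{ij}$. Its average power is $p_i$. In fading state $\mathbf h$, the powers $\mathbf p(\mathbf h)$ provide rate $C_{ij}^f[\mathbf h,\mathbf p(\mathbf h)]\ge0$ on frequency $f$. A concave utility of rates and powers is maximized subject to

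$$
\begin{gathered}
a_i^\kappa\le\sum_j(r_{ij}^\kappa-r_{ji}^\kappa),\qquad \sum_\kappa r_{ij}^\kappa\le c_{ij},\\
c_{ij}\le\mathbb E\sum_fC_{ij}^f[\mathbf h,\mathbf p(\mathbf h)],\qquad p_i\ge\mathbb E\sum_{j,f}p_{ij}^f(\mathbf h).
\end{gathered}\tag{1}
$$

We work with the generic form used in [1],

$$
P=\max f_0(\mathbf x)\quad\text{s.t.}\quad\mathbf x\le\mathbb E[\mathbf f_1(\mathbf p(\mathbf h);\mathbf h)],\quad\mathbf f_2(\mathbf x)\ge\mathbf 0. \tag{2}
$$

Here $\mathbf x$ lies in a compact convex set $\mathcal X$, on which $f_0$ and $\mathbf f_2$ are concave and continuous. The allocation $\mathbf p(\mathbf h)\in\mathcal P(\mathbf h)$ may be randomized. No convexity is required of $\mathbf f_1$ or $\mathcal P(\mathbf h)$. Maxima are assumed to be attained and measurable.

Let $d$ be the number of constraints. Decisions $\mathbf x(t)\in\mathcal X$ and $\mathbf p(t)\in\mathcal P(\mathbf h(t))$ in slot $t$ have slack and Lagrangian

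$$
\mathbf s(t)=\begin{bmatrix}\mathbf f_1(\mathbf p(t);\mathbf h(t))-\mathbf x(t)\\ \mathbf f_2(\mathbf x(t))\end{bmatrix}\in\mathbb R^d,\qquad
\mathcal L_t(\boldsymbol\lambda)=f_0(\mathbf x(t))+\boldsymbol\lambda^\top\mathbf s(t).
$$

Let $g_t(\boldsymbol\lambda)$ be the maximum of $\mathcal L_t(\boldsymbol\lambda)$ over these decisions. The dual function $g$ is the expectation of $g_t$ under the distribution in (2). We assume that (2) is strictly feasible. Randomization makes the problem convex, so $g$ has a minimizer $\boldsymbol\lambda^*\ge\mathbf 0$ with $g(\boldsymbol\lambda^*)=P$.

### 2.1. Distance to an optimal operating point

With $\bar{\mathbf x}(t)=(1/t)\sum_{u\le t}\mathbf x(u)$, define the constraint violation and the error as

$$
V(t)=\Big\|\Big[\bar{\mathbf x}(t)-\frac1t\sum_{u\le t}\mathbf f_1(\mathbf p(u);\mathbf h(u))\Big]^+\Big\|_1+\big\|[-\mathbf f_2(\bar{\mathbf x}(t))]^+\big\|_1,
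$$

$$
e(t)=\max\{V(t),\ P-f_0(\bar{\mathbf x}(t))\}.
$$

## 3. CENTROID DESCENT IN THE DUAL DOMAIN

The algorithm announces multipliers in $\Lambda=[0,L]^d$ and observes only the resulting slacks. It does not specify how $\mathbf x(t)$ and $\mathbf p(t)$ are chosen. Its other parameters are a horizon $T$, a slack bound $M$, a window $B\in(0,T]$ and a tolerance $\beta\ge2M$. Set

$$
H(t)=\min(B,T-t)+\frac{2^{12}d\beta}{M},\qquad\Gamma=\frac TB+\ln\Big(2+\frac{MT}\beta\Big),\qquad K=\lceil2^{18}d\Gamma\rceil .
$$

Time is divided into frames. Frame $k$ consists of the $n_k$ slots $I_k=\{t_{k-1}+1,\dots,t_k\}$, with $t_0=0$. Its tolerance is $\beta_k=2^{\lfloor(k-1)/K\rfloor}\beta$ and its temperature is $\tau_k=2^{10}\beta_k$. The algorithm maintains an affine function $A_k$ and a convex function $R_k$ on $\Lambda$, starting from $A_0=R_0=0$. Write $\phi_k=A_k+R_k$.

At the start of frame $k$, compute the mean $\boldsymbol\lambda_k$ and covariance $\boldsymbol\Sigma_k$ of the density

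$$
\mu_k(\boldsymbol\lambda)\propto\exp(-\phi_{k-1}(\boldsymbol\lambda)/\tau_k),\qquad\boldsymbol\lambda\in\Lambda. \tag{3}
$$

The multiplier $\boldsymbol\lambda_k$ is held for the whole frame. After $n$ slots of the frame, form

$$
\mathbf v(n)=\sum_{u=t_{k-1}+1}^{t_{k-1}+n}\mathbf s(u)+\frac n{H(t_{k-1})}\sum_{u\le t_{k-1}}\mathbf s(u).
$$

The frame ends at the first $n$ for which

$$
\mathbf v(n)^\top\boldsymbol\Sigma_k\mathbf v(n)\ge\beta_k^2\qquad\text{or}\qquad n\ge H(t_{k-1})/(16d). \tag{4}
$$

Then, with $\alpha_k=n_k/H(t_{k-1})$, update

$$
\begin{aligned}
\ell_k(\boldsymbol\lambda)&=\alpha_kR_{k-1}(\boldsymbol\lambda_k)+(\boldsymbol\lambda-\boldsymbol\lambda_k)^\top\sum_{u\in I_k}\mathbf s(u),\\
A_k&=A_{k-1}+\ell_k,\\
R_k&=\max\{(1-\alpha_k)R_{k-1},\ (1-2\alpha_k)R_{k-1}+\ell_k\}.
\end{aligned}\tag{5}
$$

The gradient of $A_k$ is the accumulated slack, and $R_k$ is an approximate lower estimate of $H(t_k)(g-P)$. Thus $\phi_k$ models the dual of the problem of clearing the current violation within $H(t_k)$ slots. The first test in (4) ends a frame before an unexpected response becomes expensive.

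We measure fading fluctuations and suboptimal decisions together through the *defect* of a frame,

$$
D_k=\max\Big\{\sum_{u\in I_k}\big[g(\boldsymbol\lambda_k)-\mathcal L_u(\boldsymbol\lambda_k)\big],\ \max_{\boldsymbol\lambda\in\Lambda}\sum_{u\in I_k}\big[\mathcal L_u(\boldsymbol\lambda)-g(\boldsymbol\lambda)\big]\Big\}\ge0. \tag{6}
$$

The first term is the loss in an unconstrained problem with a fixed objective. The second is the amount by which the frame exceeds what is achievable on average. Deviations of opposite signs within a frame cancel. Let $N(t)$ be the number of frames meeting $\{1,\dots,t\}$. Let $\Delta(t)$ be the sum of their defects, with the last frame cut at $t$.

**Theorem 1** *Run (3)–(5) with any channel sequence and any admissible decisions. Assume that $\boldsymbol\lambda^*\in[0,L-1]^d$, that $L\|\mathbf s(t)\|_1\le M$ for $t\le T$, and that $\bar G:=\max_\Lambda g-P\le M$. Define*

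$$
\varepsilon(t)=\frac1t\Big[12\,\Delta(t)+\bar G\min(B,T-t)+\frac{K\beta}{16}\Big].
$$

*Then, for every $t\le T$:*

(i) **Feasibility.** $V(t)\le\varepsilon(t)$.

(ii) **Optimality.** $P-f_0(\bar{\mathbf x}(t))\le\varepsilon(t)$.

(iii) **Number of frames.** *With $\log_2^+=\max(\log_2,0)$,*

$$
N(t)\le K\Big[1+\log_2^+\frac{256\min\{\Delta(t),MT\}}{K\beta}\Big].
$$

The channels need not be drawn from the distribution in (2). The proof uses only that $g$ is continuous on $\Lambda$ with minimum $P$ at $\boldsymbol\lambda^*$. One may therefore take $g$ to be the dual function of the empirical distribution, or of a restricted class of power allocations. Because frames are few, guarantees for fixed multipliers carry over to the constrained problem.

**Corollary 1** *In the setting of Theorem 1, let $T\ge2$. Suppose every frame, cut or not, has $D_k\le\zeta(n_k)$, where $\zeta\ge0$ is concave and nondecreasing.*

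(a) *With $B=T$ and $\beta=2M$, there are at most $N_0=O(d\log^2T)$ frames and*

$$
e(T)\le12\,\frac{\zeta(T/N_0)}{T/N_0}+O\Big(\frac{dM\log T}T\Big).
$$

(b) *If $\zeta\equiv D\ge M$ and $\beta=256D$, then for all $t\le T$,*

$$
t\,e(t)\le M\min(B,T-t)+O\Big(dD\Big[\frac TB+\log\Big(2+\frac{MT}D\Big)\Big]\Big).
$$

The implied constants are universal. Part (a) does not use knowledge of $\zeta$. Its first term is 12 times the average defect allowed for a single unconstrained run of length $T/N_0$.

## 4. CENTROID LEARNING ALGORITHM

To operate indefinitely, the centroid learning algorithm (CLA) restarts (3)–(5) in epochs $j=1,2,\dots$ with

$$
T=2^j,\qquad B=T/j^2,\qquad\beta=2M=T/j^3. \tag{7}
$$

Let $S(\mathbf h)$ be the supremum of $\|\mathbf s\|_1$ over the decisions admissible in state $\mathbf h$.

**Theorem 2** *Let the fading be stationary and ergodic, with the marginal distribution used in the strictly feasible problem (2), and let $\mathbb E[S(\mathbf h)^2]<\infty$. Assume one of the following.*

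(a) *$L$ is fixed with $\boldsymbol\lambda^*\in[0,L-1]^d$. The sum of $g_u(\boldsymbol\lambda_k)-\mathcal L_u(\boldsymbol\lambda_k)$ over the first $n$ slots of any frame is at most $\zeta(n)$, for some function with $\zeta(n)/n\to0$.*

(b) *The fading is i.i.d., the decisions maximize $\mathcal L_u(\boldsymbol\lambda_k)$, and $L=j$ in epoch $j$.*

*Then CLA satisfies $V(t)\to0$ and $f_0(\bar{\mathbf x}(t))\to P$ almost surely.*

Case (a) needs no mixing rate and no knowledge of $\zeta$. Case (b) is the setting of [1] and needs no bound on $\boldsymbol\lambda^*$. For the network (1), our moment condition follows from a subgradient second moment bound valid for all multipliers, as in [1]. To see this, note that powers are bounded and that a unit vector multiplier maximizes the corresponding link's rate. We do not claim that $\bar{\mathbf x}(t)$ itself converges.

**Remark 1** With i.i.d. fading and exact maximization, subgradient descent remains simpler, and our bounds do not improve on its tuned rate of order $T^{-1/2}$. The gain is for dependent channels and for physical layers that respond slowly. CLA solves no additional power allocation problems. It does compute the moments of an explicit log-concave density once per frame. These can be approximated by sampling [19], but our analysis takes them as exact. The numerical constants have not been optimized.

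## 5. EXAMPLES AND LOWER BOUNDS

In the first two examples, $L\|\mathbf s\|_1\le M$ for all admissible decisions and $\boldsymbol\lambda^*\in[0,L-1]^d$. The concave maximization over $\mathbf x$ is solved exactly.

*Periodic channels and a slow physical layer.* Suppose channels have period $q$, and let $g$ be the average of $g_u$ over a period. Suppose power allocations are arbitrary in the first $\theta$ slots of a frame and optimal afterwards. Then $D_k\le2M(q+\theta)$, and Corollary 1(b) with $B=T$ gives $e(T)=O(dM(q+\theta)\log T/T)$. For $\theta=0$, block analyses such as [4] give order $\sqrt{q/T}$.

*Limited channel knowledge.* Suppose fading is i.i.d. In each slot the network uses past observations to select a map from channels to powers in a class $\Pi$, such as the maps using only local channels. Let $P$, $g$ and $\boldsymbol\lambda^*$ refer to (2) restricted to mixtures of $\Pi$.

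The conditional mean of $\mathcal L_u(\boldsymbol\lambda)$ is then at most $g(\boldsymbol\lambda)$. Apply Azuma's inequality to all intervals and to a grid of spacing $L/T$ in $\Lambda$. With probability at least $1-1/T$, the second term in (6) is $O(M\sqrt{dn_k\log T})$ in all frames. If the selection method keeps the first term below $c\sqrt{n_k}$, Corollary 1(a) gives

$$
e(T)=O\big((c+M\sqrt{d\log T})\sqrt{d/T}\,\log T\big),
$$

however the method works internally.

The next result shows that the terms in Corollary 1(b) are needed. Its problems are strictly feasible and satisfy the hypotheses of Theorem 1 with $L=2$ and $M=8$.

**Theorem 3**

(i) **Cost of restarts.** *Let $d\ge2$, $\theta\ge1$ and $T\ge2^{12}d^4\theta$ be integers. Consider any deterministic rule that selects multipliers and learns about the power allocations only from past responses. There are a problem with a constant channel, and a physical layer that idles for $\theta$ slots after each change of multipliers and then maximizes exactly, such that $D_k\le6\theta$ and*

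$$
T\,e(T)\ge\frac{(d-1)\theta}4\Big\lfloor\frac1{12}\log_2\frac T\theta\Big\rfloor .
$$

(ii) **Cost of intermediate accuracy.** *Let $1\le D\le n\le T$ with $n$ an integer. There are a problem with $d=2$ and a periodic channel sequence on which exact maximization has $D_k\le D$, such that all decisions, even noncausal ones, satisfy*

$$
\max_{t\le T}t\,e(t)\ge\frac n{48}\qquad\text{or}\qquad T\,e(T)\ge\frac{DT}{48n}.
$$

Part (i) matches Corollary 1(b) with $B=T$ in $d$, $\theta$ and $T$. Part (ii) shows that keeping the accumulated error of order $B\ge D$ at all times forces a final loss of order $DT/B$, when $B$ is small relative to $T$. The fast rate therefore cannot hold at all intermediate times.

## 6. CONCLUSIONS

Given bounds on slacks and multipliers, ergodic constraints can be enforced with $O(d\log^2T)$ restarts of any method for the unconstrained problem. This removes independence and exact maximization from the hypotheses of [1], and removes the optimality gap under the conditions of Theorem 2. Good power allocation methods for fixed multipliers are still needed, and the multiplier update is centralized. We do not know whether the second logarithm is necessary when the defects are unknown.

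## APPENDIX A. PROOFS OF THEOREM 1 AND COROLLARY 1

Fix $t$. For the analysis, end the frame containing $t$ at that slot and apply (5). Call a frame *complete* if it satisfies (4). When discussing frame $k$, abbreviate $\alpha=\alpha_k$, $\tau=\tau_k$, $H=H(t_{k-1})$, $A=A_{k-1}$, $R=R_{k-1}$ and $\phi=\phi_{k-1}$. Write $G=g-P$, and $\operatorname{osc}$ for maximum minus minimum on $\Lambda$.

Since $H\ge2^{13}d$, rule (4) gives $n_k\le H/(16d)+1\le H/(8d)$. The function $H(\cdot)$ is nonincreasing and falls by at most one per slot. Hence

$$
\alpha\le\frac1{8d},\qquad(1-\alpha)H\le H(t_k),\qquad\sum_k\alpha_k\le\sum_{u=0}^{T-1}\frac1{H(u)}\le\Gamma. \tag{8}
$$

The last inequality uses $1/H(u)\le1/B+1/(T-u+\beta/M)$. From (5),

$$
\phi_k=\phi+\rho(Y),\qquad Y:=\ell_k-\alpha R,\qquad\rho(y):=y+y^+. \tag{9}
$$

**Lemma 1** *$R_k$ is convex, $\operatorname{osc}R_k\le MH(t_k)$, and $-2MT\le\phi_k\le4MT$.*

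*Proof.* Argue by induction. Both functions in the maximum defining $R_k$ are convex. Since $\operatorname{osc}\ell_k\le n_kM=\alpha MH$, both have oscillation at most $(1-\alpha)MH$, and so does their maximum. Also $|Y|\le n_kM+\alpha\operatorname{osc}R\le2n_kM$. Summing (9) gives the last claim. ∎

**Lemma 2** *On $\Lambda$,*

$$
\phi_k\le\sum_{u\le t_k}(\mathcal L_u-P)+H(t_k)G+3\Delta(t_k).
$$

*In particular, $\min\phi_k\le4\Delta(t_k)$.*

*Proof.* Define $E_0=0$ and $E_k=(1-\alpha_k)E_{k-1}+2D_k$. We claim that $R_k\le H(t_k)G+E_k$. This holds for $k=0$. If it holds for $k-1$, then $\alpha R(\boldsymbol\lambda_k)\le n_kG(\boldsymbol\lambda_k)+\alpha E_{k-1}$. Using the two terms of (6) in turn,

$$
\ell_k\le\sum_{u\in I_k}(\mathcal L_u-P)+D_k+\alpha E_{k-1}\le\alpha(HG+E_{k-1})+2D_k. \tag{10}
$$

Both functions defining $R_k$ are therefore at most $(1-\alpha)(HG+E_{k-1})+2D_k$. The claim follows from (8) and $G\ge0$.

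Now sum the first inequality of (10) over frames and add the claim. The identity $E_k+\sum_{i\le k}\alpha_iE_{i-1}=2\Delta(t_k)$ gives the stated bound. At $\boldsymbol\lambda^*$ we have $G=0$ and, by (6),

$$
\sum_{u\le t_k}(\mathcal L_u(\boldsymbol\lambda^*)-P)\le\Delta(t_k). \tag{11}
$$

This proves the last assertion. ∎

Define the soft minimum

$$
W_\tau(\phi)=-\tau\ln\Big(\frac1{L^d}\int_\Lambda e^{-\phi/\tau}\Big).
$$

It is nondecreasing in $\tau$ by Jensen's inequality.

We use the following facts from [19, Section 5]. Nonzero linear functionals of a vector with a log-concave density have log-concave densities. A log-concave real variable $Z$ of mean zero and variance one has density at most 1 and satisfies $\Pr(|Z|>z)\le e^{1-z}$. Consequently,

$$
\mathbb E|Z|\ge\frac14,\qquad\mathbb E\big[Z^2e^{|Z|/128}\big]\le\int_0^\infty(1+z)^2e^{(1+z)/128-z}\,dz<8. \tag{12}
$$

**Lemma 3** *For every frame,*

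$$
W_\tau(\phi_k)-W_\tau(\phi)\ge\frac{\beta_k}{16}\,\mathbb I(\text{frame $k$ is complete})-2^{12}d\alpha\beta_k .
$$

*Proof.* Expectations and standard deviations (sd) are under $\mu_k$, which is log-concave by Lemma 1.

*Step 1: concentration of $\phi$.* Let $\psi=(\phi-\min\phi)/\tau$, let $\boldsymbol\lambda^0$ minimize $\phi$, and put $\eta=1-1/(2d)$. Convexity gives $\psi(\boldsymbol\lambda^0+\eta(\boldsymbol\lambda-\boldsymbol\lambda^0))\le\eta\psi(\boldsymbol\lambda)$. Changing variables, $\int_\Lambda e^{-\eta\psi}\le\eta^{-d}\int_\Lambda e^{-\psi}$. Since $\eta^d\ge1/2$,

$$
\mathbb E\,e^{\psi/(2d)}\le2. \tag{13}
$$

Thus $\mathbb E\psi^2\le8d^2$ and $\operatorname{sd}(\phi)\le3d\tau$. By Lemma 1, $\operatorname{sd}(A)\le3d\tau+MH/2$.

*Step 2: overshoot of the threshold.* Write $\|\mathbf v\|^2=\mathbf v^\top\boldsymbol\Sigma_k\mathbf v$. One slot changes $\mathbf v(n)$ by $\mathbf s(u)+\nabla A/H$, whose norm is at most

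$$
M/2+\operatorname{sd}(A)/H\le M+3d\tau/H\le\beta_k.
$$

By (4), $\|\mathbf v(n_k)\|\le2\beta_k$. Hence $b=\mathbf v(n_k)^\top(\boldsymbol\lambda-\boldsymbol\lambda_k)/\tau$ has mean zero and standard deviation $\sigma=\|\mathbf v(n_k)\|/\tau\le2^{-9}$.

*Step 3: gain from the update.* Apply $e^{-z}\le1-z+z^2e^{|z|}/2$ to $z=2\rho(b)$. Here $\mathbb Ez=\mathbb E|b|$ and $|z|\le4|b|$, so (12) gives

$$
\mathbb E\,e^{-2\rho(b)}\le1-\sigma/4+64\sigma^2\le e^{-\sigma/8}.
$$

Substituting $R=\phi-A$ in the definition of $Y$ yields

$$
Y=\tau b-\alpha(\phi-\phi(\boldsymbol\lambda_k))\ge\tau(b-\alpha\psi).
$$

The function $\rho$ is increasing, positively homogeneous and 2-Lipschitz, so $\rho(Y)/\tau\ge\rho(b)-2\alpha\psi$. Since $8d\alpha\le1$, Jensen's inequality and (13) give $\mathbb Ee^{4\alpha\psi}\le2^{8d\alpha}$. By Cauchy–Schwarz,

$$
\mathbb E\,e^{-\rho(Y)/\tau}\le e^{-\sigma/16}\,2^{4d\alpha}\le e^{-\sigma/16+3d\alpha}.
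$$

By (9), the increase of $W_\tau$ is therefore at least $\|\mathbf v(n_k)\|/16-3d\alpha\tau$. A complete frame has $\|\mathbf v(n_k)\|\ge\beta_k$ or $d\alpha\beta_k\ge\beta_k/16$. The lemma follows because $3\tau+\beta_k\le2^{12}\beta_k$. ∎

*Proof of Theorem 1.* Shrink $\Lambda$ about a minimizer of $\phi_k$ by the factor $(2+MT/\beta)^{-1}$. On the resulting set, $\phi_k\le\min\phi_k+6\beta$ by convexity and Lemma 1. Restricting the integral to this set gives

$$
W_{\tau_k}(\phi_k)\le\min\phi_k+6\beta+\tau_kd\Gamma .
$$

Sum Lemma 3, using $W_{\tau_1}(\phi_0)=0$, monotonicity in $\tau$, and (8). Since $2^{13}d\Gamma\le K/32$,

$$
\min\phi_k\ge\frac1{16}\sum_{\text{complete }i\le k}\beta_i-\frac{K\beta_k}{32}. \tag{14}
$$

Now take $k=N(t)$ and $j=\lfloor(k-1)/K\rfloor$, so that $\beta_k=2^j\beta$. If $j\ge1$, the first $jK$ frames are complete, and the last $K$ of them have tolerance $\beta_k/2$. Applying (14) at index $jK$ gives $\min\phi_{jK}\ge K\beta_k/64$. Lemmas 1 and 2 then imply

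$$
K\beta_k\le256\min\{\Delta(t),MT\}\qquad\text{if }j\ge1.
$$

As $k\le(j+1)K$, this proves (iii).

For every $j\ge0$, (14) now gives $\min\phi_k\ge-K\beta/32-8\Delta(t)$. Also $H(t)\bar G\le\bar G\min(B,T-t)+K\beta/64$. Lemma 2 yields

$$
\sum_{u\le t}(\mathcal L_u(\boldsymbol\lambda)-P)\ge\Delta(t)-t\varepsilon(t)\qquad\text{for all }\boldsymbol\lambda\in\Lambda. \tag{15}
$$

Taking $\boldsymbol\lambda=\mathbf 0$ and using concavity of $f_0$ proves (ii). For (i), obtain $\boldsymbol\lambda\in\Lambda$ by adding one to each coordinate of $\boldsymbol\lambda^*$ in which $\sum_{u\le t}\mathbf s(u)$ is negative. Then (11) and (15) give $\|[-\sum_{u\le t}\mathbf s(u)]^+\|_1\le t\varepsilon(t)$. Concavity of $\mathbf f_2$ completes the proof. ∎

*Proof of Corollary 1.* In (a), $K=O(d\log T)$, and (iii) supplies an integer bound $N_0=O(d\log^2T)$. Pad the list of frames with empty ones to length $N_0$. Jensen's inequality gives $\Delta(T)\le N_0\zeta(T/N_0)$.

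In (b), $\Delta(t)\le N(t)D$, so $z=N(t)/K$ satisfies $z\le1+\log_2^+z$. This forces $z\le2$ and $\Delta(t)\le2KD$. Substitute these bounds in $\varepsilon(t)$. ∎

## APPENDIX B. PROOF OF THEOREM 2

In the maximum norm, $g_u$ is $S(\mathbf h(u))$-Lipschitz and $g$ is $\mathbb ES$-Lipschitz. Thus $\bar G\le L\,\mathbb ES=O(j)$ in epoch $j$. By Markov's inequality and a union bound, the probability that $LS(\mathbf h(u))>M$ somewhere in that epoch is $O(j^82^{-j})$. By Borel–Cantelli, Theorem 1 almost surely applies to all late epochs.

From (7), $K=O(j^2)$, the number of frames is $N=O(j^3)$, and $\bar GB+K\beta=o(T)$. We show that $\Delta=o(T)$, uniformly within the epoch.

Since $\mathcal L_u\le g_u$,

$$
D_k\le\max_\Lambda\Big|\sum_{u\in I_k}(g_u-g)\Big|+\zeta(n_k),
$$

with $\zeta=0$ in case (b). For each $\delta>0$ there is $C_\delta$ with $\zeta(n)\le\delta n+C_\delta$. Hence $\sum_k\zeta(n_k)=o(T)$.

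For the other terms, define

$$
X_u^m=\max_\Lambda\Big|\frac1m\sum_{v=u}^{u+m-1}(g_v-g)\Big|.
$$

Replace each summand in a frame by its forward average over $m\le T$ slots. This changes at most $2m$ coefficients, each by at most one. Therefore

$$
\sum_k\max_\Lambda\Big|\sum_{u\in I_k}(g_u-g)\Big|\le\sum_{u\in\text{epoch}}X_u^m+2Nm\max_{u\le4T}X_u^1. \tag{16}
$$

As $g_u(\mathbf 0)=g(\mathbf 0)$, we have $X_u^1\le L(S(\mathbf h(u))+\mathbb ES)$. The maximum in (16) thus has expectation $O(L\sqrt T)$. For $m\le T^{1/4}$, the series $\sum_jj^3mL/\sqrt T$ converges, so the last term of (16) is almost surely $o(T)$.

A grid of spacing $L/n$ gives

$$
\mathbb EX_1^m\le\frac{2L\,\mathbb ES}n+\sum_{\boldsymbol\lambda\in\text{grid}}\mathbb E\Big|\frac1m\sum_{v\le m}(g_v-g)(\boldsymbol\lambda)\Big|. \tag{17}
$$

In case (a), the mean ergodic theorem and (17) imply $\mathbb EX_1^m\to0$ as $m\to\infty$. For fixed $m$, Birkhoff's theorem shows that the epoch average of $X_u^m$ converges to $\mathbb EX_1^m$. Letting $j\to\infty$ and then $m\to\infty$ in (16) gives $\Delta=o(T)$.

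In case (b), the right side of (17) is $O(L/n+L(n+1)^d/\sqrt m)$. With $n=j^3$ and $m=\lfloor2^{j/4}\rfloor$, this is summable in $j$. The epoch averages of $X_u^m$ then tend to zero almost surely, and again $\Delta=o(T)$.

Sum (15) over epochs, whose lengths grow geometrically. For $\boldsymbol\lambda=\mathbf 0$ and for $\boldsymbol\lambda^*$ plus any coordinate unit vector, we obtain $\sum_{u\le t}\mathcal L_u(\boldsymbol\lambda)\ge tP-o(t)$. Birkhoff's theorem also gives

$$
\sum_{u\le t}\mathcal L_u(\boldsymbol\lambda^*)\le\sum_{u\le t}g_u(\boldsymbol\lambda^*)=tP+o(t).
$$

As in Theorem 1, $V(t)\to0$ and $\liminf f_0(\bar{\mathbf x}(t))\ge P$. Finally, $(\bar{\mathbf x}(t),\mathbf p(u))$ is admissible in slot $u$. Averaging its Lagrangian at $\boldsymbol\lambda^*$ shows that

$$
f_0(\bar{\mathbf x}(t))-\|\boldsymbol\lambda^*\|_\infty V(t)\le\frac1t\sum_{u\le t}g_u(\boldsymbol\lambda^*)\to P.\qquad∎
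$$

## APPENDIX C. PROOF OF THEOREM 3

Both problems have linear $f_0$, no $\mathbf f_2$, and $L=2$. Hence

$$
3t\,e(t)\ge\sum_{u\le t}(P-\mathcal L_u(\boldsymbol\lambda))\qquad\text{for all }\boldsymbol\lambda\in\Lambda. \tag{18}
$$

*Part (i).* We adapt the resisting oracle of Nemirovski and Yudin [14]. Put $m=d-1$ and $J=\lfloor\frac1{12}\log_2(T/\theta)\rfloor\ge1$. Take $\mathcal X=[-2,0]\times\{0\}^m$, $f_0(\mathbf x)=x_0$ and $\mathbf f_1(\mathbf p)=\mathbf p$. Identify $\mathbf p=(p_0,\dots,p_m)$ with the affine function $p_0+\sum_ip_iy_i$ of $\mathbf y\in\mathbb R^m$. Then $\mathcal L_u(1,\mathbf y)$ is the value of $\mathbf p(u)$ at $\mathbf y$. The idle allocation is the constant function $-1$.

A multiplier $\lambda_0(1,\mathbf y)$ with $\lambda_0>0$, held for more than $\theta$ slots, is a *query* at $\mathbf y$. It must be answered by a function in $\mathcal P$ that is largest at $\mathbf y$. We build $\mathcal P$ in rounds $r=0,\dots,J-1$ of $m$ queries each, adding dummy queries at the end if needed. Norms in this construction are maximum norms. Set

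$$
\gamma_r=8^{-r},\qquad\delta_r=\gamma_r/4,\qquad v_0=0,\qquad v_{r+1}=v_r-\gamma_r\delta_r/2,\qquad\mathbf c_0=\tfrac12\mathbf 1 .
$$

Round $r$ first adds the $2m$ affine functions whose maximum is $v_r+\gamma_r(\|\mathbf y-\mathbf c_r\|-2\delta_r)$. At each query, choose the coordinate $i$ with largest $|y_i-c_{r,i}|$ among those unused in this round. Let $\xi_i\in\{-1,1\}$ be the sign of that difference. Add the function $v_r+\gamma_r\xi_i(y_i-c_{r,i})$ and answer with the best function present.

After the round, set $\mathbf c_{r+1}=\mathbf c_r-\delta_r\boldsymbol\xi$. After all rounds, add the constant $v_J$. Multipliers with $\lambda_0=0$ are answered by the best of the functions $y_i-1$ from round 0. This is correct because all gradients have $\ell_1$ norm at most one.

To check that earlier answers remain optimal, put

$$
U_r=v_r+\gamma_r\|\mathbf y-\mathbf c_r\|,\qquad F_r=v_r+\gamma_r[\|\mathbf y-\mathbf c_r\|-2\delta_r]^+ .
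$$

The triangle inequality gives

$$
U_{r+1}\le v_r+(\gamma_r/8)(\|\mathbf y-\mathbf c_r\|-3\delta_r)\le F_r\le U_r.
$$

Functions of round $r$ are at most $U_r$, and $v_J\le U_J$. Thus all functions added after round $r$ are at most $F_r$, while each answer in round $r$ is at least $F_r$ at its query. Functions added later in the same round are no better, by the choice of $i$.

Every function of round $r$ is at most $v_r-\gamma_r\delta_r$ at $\mathbf c_{r+1}$. Moreover, $\|\mathbf c_J-\mathbf c_{r+1}\|\le\delta_r/7$ and $v_r-v_J\le\frac{32}{63}\gamma_r\delta_r$. Its value at $\mathbf c_J$ is therefore at most

$$
v_J-\gamma_r\delta_r/3\le v_J-64^{-J}.
$$

Since $v_J>-1/4$, it follows that $P=v_J$ and $\boldsymbol\lambda^*=(1,\mathbf c_J)\in[0,1]^d$. All allocations have $|p_0|\le1$, so $M=8$ is valid and an idle slot loses at most 6. Mixing the functions $y_i-1$ uniformly, with $x_0=-2$, is strictly feasible.

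Apply (18) at $\boldsymbol\lambda^*$, where every summand is nonnegative. If the rule makes more than $mJ$ queries, idle slots contribute at least $\frac34mJ\theta$. Otherwise the constant $v_J$ is never used, and the sum is at least $64^{-J}T\ge\sqrt{\theta T}\ge dJ\theta$. The last inequality holds because $(T/\theta)^{1/4}$ exceeds both $d$ and $J$. Either case proves (i).

*Part (ii).* Consider a link with power $p\in\{0,1\}$, rate $hp$ and average power budget $1/2$. In the form (2), $\mathcal X=[0,1]\times\{-1/2\}$, $f_0(\mathbf x)=x_1$ and $\mathbf f_1=(hp,-p)$. Let $w=D/(2n)$. The channel alternates between runs of $n$ slots at $1/2-w$ and at $1/2+w$, starting with the weak value.

For the distribution giving both values equal weight, $P=1/4+w/2$ and $\boldsymbol\lambda^*=(1,1/2)$. Transmitting with probability $1/4$ and taking $x_1=0$ is strictly feasible. The difference $g_u-g$ has magnitude at most $2w$ and changes only its sign between runs. Its sum over any interval thus has magnitude at most $2wn=D$.

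Call a slot a *mistake* if it transmits on a weak channel or is silent on a strong one. Let $m(t)$ count mistakes and let $Q(t)=\sum_{u\le t}(p(u)-1/2)$. At most half of the first $t$ slots are strong. Applying (18) at $(1,0)$ and $(1,1)$ therefore gives

$$
3t\,e(t)\ge w\,m(t)+|Q(t)|/2 .
$$

If some full run has fewer than $n/4$ mistakes, $Q$ changes by more than $n/4$ during it. Then $|Q|\ge n/8$ at one of its ends, which gives the first alternative. Otherwise $m(T)\ge\lfloor T/n\rfloor n/4\ge T/8$, which gives the second. ∎
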